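# Polyextremal Problems in Fixed Dimension and Pairs of Second-Order Cone Programs of Polynomial Size

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Charnes reduced constrained matrix games to finite linear programs. Charnes, Gribik, Kortanek and Levine reduced a class of nonlinear saddle value problems to infinite ones. We show that for semialgebraic problems in a fixed number of variables, with Lipschitz dependence on parameters, two finite programs of polynomial size suffice if their values are subtracted.

Precisely, let a Lipschitz function on $\mathbb R^n$ satisfy a nontrivial polynomial equation of degree at most $D\ge2$. Then it is exactly the difference of the optimal values of two second-order cone programs with at most $D^{c(n)}$ variables and constraints. Its argument enters only their objectives. The bound depends neither on the coefficients of the equation nor on the Lipschitz constant, and necessarily $c(n)\ge n/2$. The programs have real coefficients, whose magnitudes we do not bound. It follows that, in fixed dimension, every nonempty compact convex semialgebraic set is a Minkowski difference of two second-order cone representable sets of polynomial size.

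**Key Words.** Polyextremal Problems, Saddle Values, Second-Order Cone Programming, Virtual Extended Formulations, Semialgebraic Complexity.

## 1. Introduction: Finite Programs for Polyextremal Problems

The value of a matrix game with polyhedral strategy sets is also the value of a linear program of about the same size (Charnes [4]). Charnes asked for a comparable removal of nested extremizations from more general problems. In [5], Charnes, Gribik, Kortanek and Levine treated

$$\sup_{p\in\mathcal P}\ \inf_{q\in\mathcal Q}\ \{g(p)+p^TAq+h(q)\},$$

with $g$ concave, $h$ convex and $\mathcal P,\mathcal Q$ closed and convex. Their programs have a single extremization, but infinitely many variables and constraints.

Two features of the 1953 reduction were thereby lost: finiteness and control of size. A single conic program cannot restore even the first. Scheiderer [16] found compact convex semialgebraic sets which are not projections of the feasible set of any semidefinite program.

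We restore both features, in fixed dimension, by using two programs:

$$\textbf{I.}\quad V_I(x)=\max_{(\pi_0,\pi)\in\Gamma_I}(\pi_0+\pi^Tx),\qquad\qquad \textbf{II.}\quad V_{II}(x)=\max_{(\pi_0,\pi)\in\Gamma_{II}}(\pi_0+\pi^Tx).$$

Here $x$ lists the parameters of the problem, such as prices or the entries of $A$. The sets $\Gamma_I,\Gamma_{II}$ are second-order cone representable and do not depend on $x$. Unlike the programs of [4] and [5], these two are not dual to each other. They are solved independently, and the value sought is $V_I-V_{II}$.

Theorem 1 gives such programs for every Lipschitz semialgebraic function on $\mathbb R^n$, with size polynomial in its algebraic degree when $n$ is fixed. Theorem 2 applies this to semialgebraic problems with any pattern of suprema and infima whose payoff is uniformly Lipschitz in $x$. For continuous concave-convex games on compact convex sets it also recovers all saddle points. Theorem 3 gives the form for convex sets, and Theorem 4 a lower bound.

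The main difficulty is the size. The number of neighborhoods needed to cover an algebraic function by local expansions depends on its coefficients, and is unbounded even for a fixed degree. We therefore use only operations whose size is independent of all constants of magnitude.

## 2. Definitions and Conventions Underlying the Size Bounds

Throughout, $\|\cdot\|$ is the maximum norm. A *cone constraint* is an inequality $\sqrt{\ell_1^2+\ell_2^2}\le\ell_0$ with $\ell_0,\ell_1,\ell_2$ real affine functions. Linear inequalities are special cases. A set is *conic of size $s$* if it is a coordinate projection of the solution set of a system of cone constraints with at most $s$ variables and constraints in all.

**Definition.** A function $f:\mathbb R^n\to\mathbb R$ *has a pair of size $s$* if $f=g-h$, where $g,h$ are Lipschitz and
$$\{(x,u,v):u\ge g(x),\ v\ge h(x)\}$$
is conic of size $s$.

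A pair yields Programs I and II of size $O(s)$. Let $\Gamma_I$ and $\Gamma_{II}$ be the sets of affine minorants of the convex functions $g$ and $h$. Then $V_I=g$ and $V_{II}=h$, and the optimal vectors $\pi$ form $\partial g(x)$ and $\partial h(x)$. To see that these sets are conic of size $O(s)$, replace each cone in the description by the smallest face containing all its feasible values. Slater's condition then holds relative to these faces, and conic duality describes the affine minorants.

**Conventions.** Fix $n$ and $D\ge2$. We write $\operatorname{poly}(D)$ for a quantity at most $D^c$. In each statement $c$ depends only on $n$ and on the exponents in the hypotheses. Our constructions are nested to a depth bounded in terms of $n$, so the final exponent depends only on $n$.

In contrast, $a\lesssim b$ means $|a|\le C|b|$ on the set considered, where $C$ may depend on all the data, though not on the point. We write $a\asymp b$ if $a\lesssim b\lesssim a$. Such constants affect coefficients but never sizes.

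A semialgebraic set, in a dimension bounded in terms of $n$, is *moderate* if it is described by the signs of $\operatorname{poly}(D)$ real polynomials of degree $\operatorname{poly}(D)$. A function is moderate if its graph is. A *moderate family* consists of $\operatorname{poly}(D)$ such objects. A *null set* is a semialgebraic subset of $\mathbb R^n$ of dimension less than $n$. A *subdivision* is a moderate family of disjoint open *pieces* whose union has null complement. Functions defined on a piece are extended by zero when necessary.

We use the following form of cylindrical decomposition [2, Chapters 5 and 11].

> A moderate family of sets has an adapted cylindrical decomposition whose cells form a moderate family.

Its standard consequences will be used without comment.

- First-order definitions with boundedly many variables preserve moderateness.
- Any $\operatorname{poly}(D)$ subdivisions have a common refinement. We may subdivide to make the signs of a moderate family of functions constant on each piece.
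- A moderate function satisfies a nontrivial polynomial equation of degree $\operatorname{poly}(D)$, and is analytic off a moderate null set.
- Suppose the coefficients of a univariate polynomial are polynomials in boundedly many moderate functions, all degrees being $\operatorname{poly}(D)$. After subdividing, either it vanishes identically on a piece, or its complex roots have constant multiplicities and moderate real and imaginary parts.

Two further geometric facts, Lemmas A1 and A2, are proved in the Appendix.

## 3. Constructing the Pairs of Programs

### 3.1 Substitution and scaling

**Lemma 1.**

(a) *Let $g$ be a closed proper convex function with conic epigraph of size $s$. Suppose that $g$ has a subgradient of norm at most $L$ at each point of a set $X\ne\emptyset$, and let $L'>L$. Then*
$$\hat g(x)=\min_y\{g(y)+L'\|x-y\|_1\}$$
*is $L'$-Lipschitz for $\|\cdot\|_1$ and has conic epigraph of size $O(s)$. Moreover $\hat g\le g$, with equality on $X$.*

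(b) *If $F,G_1,\dots,G_m$ have pairs of sizes $s,s_1,\dots,s_m$, then $F(G_1,\dots,G_m)$ has a pair of size $s+\sum s_i+O(m)$.*

(c) *If $F$ has a pair of size $s$ and $C>0$, then some function with a pair of size $O(s)$ equals $rF(z/r)$ whenever $r>0$ and $\|z\|\le Cr$.*

*Proof.* (a) The subgradient inequality at one point of $X$ makes the minimand coercive, so the minimum is attained. At $x\in X$ it shows that $y=x$ is optimal. The rest is immediate.

(b) Write $F=g-h$ and $G_i=g_i-h_i$. Let $L$ be a Lipschitz constant of $g$ and $h$ for $\|\cdot\|_1$. The functions
$$g(u-v)+L\sum(u_i+v_i),\qquad h(u-v)+L\sum(u_i+v_i)$$
are nondecreasing in every $u_i$ and $v_i$. Subject to $u_i\ge g_i(x)$ and $v_i\ge h_i(x)$, both are therefore least when all these inequalities are tight. Their difference there is $F(G(x))$.

(c) Let $g$ be either member of the pair. Define $\tilde g(r,z)=rg(z/r)$ on the given cone, with value $0$ at the origin and $+\infty$ elsewhere. To describe its epigraph, multiply the constant terms in the description of $\operatorname{epi}g$ by $r$, impose $\|z\|\le Cr$, and allow the epigraph variable to increase. At $r=0$ the solutions project to recession directions of $\operatorname{epi}g$ with $z=0$, as required. If $b=z/r$ and $\pi\in\partial g(b)$, then $(g(b)-\pi^Tb,\pi)$ is a subgradient of $\tilde g$. These subgradients are bounded, so (a) applies. ∎

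Affine functions, maxima and minima have pairs of linear size. By (a), $t^2$ agrees on any bounded set with a function having a pair of size $O(1)$. The same follows for products of two variables.

If $q$ is rational of bit length $l$, the epigraph or hypograph of $t^q$ is conic of size $O(l)$; see [1]. Indeed, for nonnegative variables and $2^l\ge m$, the inequality $t\le x^{a/m}y^{1-a/m}$ is equivalent to $t^{2^l}\le x^ay^{m-a}t^{2^l-m}$. This is a binary tree of geometric means with at most two nontrivial nodes per level. Hence we may use $t^q$, at size $O(l)$, wherever its derivative is bounded.

Fix a set $X\subseteq\mathbb R^n$. Call a function on $X$ *cheap* if it is the restriction of a function with a pair of size $\operatorname{poly}(D)$. For cheap $r>0$ put
$$\mathcal A_r=\{b:\ b\text{ is bounded on }X\text{ and }rb\text{ is cheap}\}.$$
A *unit* is a member of $\mathcal A_r$ whose modulus is bounded away from zero. A *monomial* in $r_1,\dots,r_k$ is a function $\kappa\prod r_i^{q_i}$, with $\kappa>0$ and the $q_i$ rational of bit length $\operatorname{poly}(D)$.

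**Lemma 2.**

(a) *If $b_1,\dots,b_m\in\mathcal A_r$ and $F$ has a pair of size $\operatorname{poly}(D)$, then $F(b)\in\mathcal A_r$.*

(b) *If $\tilde r>0$ is cheap and $\tilde r\lesssim r$, then $\tilde r/r\in\mathcal A_r\subseteq\mathcal A_{\tilde r}$.*

(c) *Let $r_1\ge\dots\ge r_k>0$ be cheap, $k\le n$, and let $\mu$ be a monomial in them. Then $\min(1,\mu)\in\mathcal A_{r_k}$. In particular every bounded monomial lies in $\mathcal A_{r_k}$.*

*Proof.* Part (a) follows from Lemma 1(b),(c). It allows sums and products of $\operatorname{poly}(D)$ terms, maxima and minima, and powers $q\ge1$ of nonnegative members. It also allows reciprocals of units and rational powers of positive units.

For (b), clearly $\tilde r/r\in\mathcal A_r$. If $b\in\mathcal A_r$, then $(\tilde r/r)b\in\mathcal A_r$, so $\tilde rb$ is cheap.

We prove (c) by induction. Let $k=1$ and $\mu=\kappa r^q$ with $q\ne0$, the case $q=0$ being trivial. Define $r_*$ by $\kappa r_*^q=1$, and let $\phi(r)=\kappa r^{1+q}$. For $q>0$,
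$$r\min(1,\mu)=\phi(\min(r,r_*))+\max(r,r_*)-r_*.$$
For $q<0$, interchange min and max on the right. In both cases $\phi$ is used only where $|\phi'|\le|1+q|$.

For $k\ge2$ put $r=r_k$, $R=r_{k-1}$ and $\lambda=r/R\in\mathcal A_R$. A bounded $b$ lies in $\mathcal A_r$ if $\lambda b\in\mathcal A_R$. Thus $\lambda^\gamma\in\mathcal A_r$ for $\gamma\ge0$. Write $\mu=\lambda^q\nu$, with $\nu$ a monomial in $r_1,\dots,r_{k-1}$. By induction $\min(1,\nu^a)\in\mathcal A_R\subseteq\mathcal A_r$ for each exponent $a$ used below. This settles $q=0$.

*Case $q>0$.* The function $w=\max(r,R\min(1,\nu^{-1/q}))$ is cheap. Since $(r/w)^{1+q}\in\mathcal A_w$, we have $(r/w)^q\in\mathcal A_r$. Now use
$$\min(1,\mu)=\min(1,\nu)\,(r/w)^q.$$

*Case $q=-\gamma<0$.* If $\gamma>1$ it suffices to treat $\mu^{1/\gamma}$, so assume $\gamma\le1$. Put
$$Y=\min(1,\nu^{1/2}),\qquad p=1-\gamma/2\ge\tfrac12,\qquad \tau=\min(1,Y\lambda^{p-1}).$$
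Then $Y\in\mathcal A_R$ and $\tau^2=\min(1,\mu)$.

The convex function $g(Y,\lambda)=(Y-\lambda^p)_+^2$ has conic epigraph of size $\operatorname{poly}(D)$. Its gradient is bounded on $\{0<\lambda\le1,\ 0\le Y\le\lambda^{1-p}\}$. Let $\hat g$ be given by Lemma 1(a) for this set, and put
$$E=\tfrac12\big(Y^2+\lambda^{2p}-\hat g(Y,\lambda)\big)\in\mathcal A_R.$$
Since $\hat g\le g$, we have $E\ge Y\lambda^p$. Hence $\sigma=\min(\lambda,E)/\lambda$ lies in $\mathcal A_r$, and $\sigma\ge\tau$.

If $Y\ge\lambda^p$, then either $E=Y\lambda^p$ or $\tau=1$, so $\sigma=\tau$. If $Y<\lambda^p$, then $\hat g=0$ and $\sigma\le\lambda^{1-\gamma}$. In both cases $\max(\sigma^2,\lambda^{1-\gamma})=\max(\tau^2,\lambda^{1-\gamma})$. Distinguishing $Y^2\le\lambda$ from $Y^2>\lambda$ now gives
$$\tau^2=\frac{\min(\lambda,Y^2)}{\lambda}\cdot\max(\sigma^2,\lambda^{1-\gamma})\in\mathcal A_r.\qquad∎$$

### 3.2 Isolating one root of a polynomial

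The next lemma computes a root that is much smaller than all the others. The two after it reduce an arbitrary simple real root to this case, however close its neighbors are.

**Lemma 3.** *For each $d\ge1$ there are $\varepsilon_0>0$, with $1/\varepsilon_0=O(d^2)$, and a function $\Phi_d$ with a pair of size $O(d^2)$, having the following property. Let $\sum Q_kZ^k$ be a real polynomial of degree $d$ whose roots satisfy*
$$|z_1|\le\varepsilon_0,\qquad |z_j|\ge1/\varepsilon_0\quad(j\ge2).\tag{1}$$
*Then $|Q_1/Q_d|$ is within a factor $2$ of $\prod_{j\ge2}|z_j|$. The numbers $q_k=Q_k/Q_1$, $k\ne1$, have modulus at most $1/(2d)$, and $z_1=\Phi_d(q)$.*

*Proof.* Let $\delta=\delta_0/d$, with $\delta_0$ a small absolute constant, and let $\varepsilon_0=\delta/(4d)$. In $\prod_{j\ge2}(1-Z/z_j)$ the coefficient of $Z^k$ has modulus at most $(d\varepsilon_0)^k$. Multiplying by $Z-z_1$ gives the estimate for $Q_1$ and shows $|q_k|\le\delta$. The root $z_1$ is real and solves
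$$Z=-q_0-\sum_{k\ge2}q_kZ^k.$$

Write $Z^k=(Z_+)^k\pm((-Z)_+)^k$. For either convex term $\phi$,
$$q_k\phi=\tfrac12(q_k+\delta+\phi)^2-\tfrac12(q_k+\delta)^2-\tfrac12\phi^2-\delta\phi.$$
On the box $|q_k|,|Z|\le\delta$, the four functions on the right are convex up to sign and have gradients $O(\delta)$. By Lemma 1(a), $\sum_{k\ge2}q_kZ^k=g-h$ on the box, where $g,h$ are globally $\frac18$-Lipschitz for $\|\cdot\|_1$ and have conic epigraphs of size $O(d^2)$. Define
$$T_q(u,v)=\Big(h(q,u-v)-q_0+\tfrac{u+v}8,\ \ g(q,u-v)+\tfrac{u+v}8\Big).$$
This map is order preserving and contracts the maximum norm by $\frac12$. Its fixed point $(u(q),v(q))$ is Lipschitz in $q$.

Iteration shows that every $(u',v')\ge T_q(u',v')$ dominates the fixed point. So $(u,v)\ge(u(q),v(q))$ holds exactly when $(u,v)\ge(u',v')\ge T_q(u',v')$ for some $(u',v')$. This condition is conic, so $\Phi_d(q)=u(q)-v(q)$ has a pair of size $O(d^2)$. Both $\Phi_d(q)$ and $z_1$ are fixed points of the contraction $Z\mapsto-q_0+h(q,Z)-g(q,Z)$, so they are equal. ∎

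**Lemma 4.** *Let $y\ne y'$ be complex roots of a polynomial $P$ of degree $d$. Put $W_k=P^{(k)}/k!$, and suppose $W_k(y)\ne0$ for $1\le k\le d$. Then*
$$\max_{1\le k\le d}\left|\frac{W_k(y')}{W_k(y)}-1\right|\ge\frac1{8d^2}.$$

*Proof.* Put $Q(Z)=P(y+Z)$, $a=y'-y$ and $R=4d|a|$. Let $|Q'|$ attain its maximum $M$ on $|Z|=R$ at $Z_0$. Bernstein's inequality gives $|Q^{(l+1)}(Z_0)|\le(d/R)^lM$. By Taylor's formula,
$$\Big|\sum_{k=1}^d\big(W_k(y')-W_k(y)\big)Z_0^k\Big|=|Q(Z_0+a)-Q(Z_0)|\ge|a|M\Big(1-\sum_{l\ge1}4^{-l}\Big)\ge\frac{|a|M}2.$$
So $|W_k(y')-W_k(y)|R^k\ge RM/(8d^2)$ for some $k$. Cauchy's estimate for $Q'$ gives $|W_k(y)|R^k\le RM$. ∎

**Lemma 5.** *There is $0<\varepsilon\le1/(32d^2)$, with $1/\varepsilon$ polynomially bounded in $d$, for which the following holds. Let $\xi_1,\dots,\xi_d$ map a set $\Omega$ to $\mathbb C^{d+1}$, with coordinates numbered $0,\dots,d$. Suppose that at each point the list is invariant under conjugation and*
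$$\|\xi_1\|\le\varepsilon,\qquad\|\xi_j\|\ge1/(16d^2)\quad(j\ge2).$$
*Suppose also that each $\xi_j/\|\xi_j\|$, $j\ge2$, has oscillation at most $\varepsilon$ on $\Omega$.*

*Then there are real linear forms $\ell,\ell'$ whose difference is a nonzero multiple of coordinate $0$, and such that both lists $z_j=\ell(\xi_j)$ and $z_j=\ell'(\xi_j)$ satisfy (1) on $\Omega$, with $|z_j|\asymp\|\xi_j\|$ for $j\ge2$.*

*Proof.* Fix a point of $\Omega$ and choose $a$ uniformly in $[-1,1]^{d+1}$. For each $j\ge2$, the probability that $|a^T\xi_j|<\|\xi_j\|/d$ is at most $1/d$. Some $a$ avoids all $d-1$ events.

If $\varepsilon\le1/(4d(d+1))$, then both $a$ and $a'=a+e_0/(4d)$ give values of modulus at least $\|\xi_j\|/(2d)$ throughout $\Omega$. Multiply both by $\Lambda=32d^3/\varepsilon_0$, and take $\varepsilon=\varepsilon_0/((d+2)\Lambda)$. ∎

We apply these lemmas in the following setting.

**(S)** Let $w$ be a moderate function. After subdividing, $w$ is on each piece a root of an irreducible real polynomial $P(x,Y)$ of degree $\operatorname{poly}(D)$ and of degree $d\ge1$ in $Y$. Put $W_k=\partial_Y^kP/k!$ for $1\le k\le d$, so that $W_d$ is the leading coefficient. By irreducibility, the resultants of $P$ with the $W_k$ are nonzero polynomials in $x$. We may therefore assume that the roots $y_1=w,y_2,\dots,y_d$ are distinct, moderate and analytic on the piece, and that no $W_k(x,y_j(x))$ vanishes there.

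### 3.3 A normal form

A *Lipschitz graph* is a set $x_i=\theta(x')$, where $x'$ lists the other $n-1$ coordinates and $\theta$ is moderate and Lipschitz on $\mathbb R^{n-1}$. Its *gap* is the function $|x_i-\theta(x')|$. Clearly
$$\text{the gap at }x\text{ is }\lesssim\|x-z\|\quad\text{for every point }z\text{ of the graph.}\tag{2}$$

Given cheap gaps $r_1,\dots,r_n$, positive and totally ordered on $X$, let $r$ be the least of them. Call a function *normal* on $X$ if it is a monomial in these gaps times a unit of $\mathcal A_r$. Lemma 2 gives two rules.

**(N1)** Products of $\operatorname{poly}(D)$ normal functions are normal. So are quotients, and rational powers of positive normal functions. A bounded normal function lies in $\mathcal A_r$.

**(N2)** If $a$ is normal, $b$ is normal or zero, and $|b|\le|a|\lesssim|a+b|$, then $a+b=a(1+b/a)$ is normal.

**Lemma 6.** *Assume that moderate Lipschitz functions of fewer than $n$ variables have pairs of size $\operatorname{poly}(D)$. Let $\mathcal W$ be a moderate family of functions on $\mathbb R^n$. Then there is a subdivision, with $n$ gaps attached to each piece, such that every $w\in\mathcal W$ is zero or normal on each piece.*

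*Proof.* Gaps are cheap by assumption. We use induction on $n$. For $n=1$, functions of $x'$ are constants, hence zero or normal.

Steps 1–3 are carried out for every coordinate $t=x_i$ and every $w\in\mathcal W$. They produce a subdivision and moderate families $\Theta_i,\mathcal V_i$ of functions of $x'$ with the following property:

> (∗) Suppose that on a subset of a piece all $t-\theta$, $\theta\in\Theta_i$, are normal, and all members of $\mathcal V_i$ are zero or normal. Then every $w\in\mathcal W$ is zero or normal there.

Step 4 chooses the gaps.

*Step 1: a common denominator.* Work in setting (S), on a piece where $w\ne0$. Put $W_0=Y$ and $w_k=W_k(x,w(x))$ for $0\le k\le d$. By Lemma A2 we may work on a band where, with $u=|t-\theta(x')|$,
$$\big|\log|w_k|-\log a_k(x')-p_k\log u\big|\le\operatorname{poly}(D).\tag{3}$$
We claim that the $p_k$ may be taken to have a common denominator $N\le d$.

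Suppose they generate a subgroup of $\mathbb Q/\mathbb Z$ with more than $d$ elements. Each has denominator $\operatorname{poly}(D)$, so an initial segment of them generates a subgroup $G$ with $d<|G|\le\operatorname{poly}(D)$. The set of sums of at most $l$ of these generators grows strictly with $l$ until it fills $G$. Hence there are products $m_0,\dots,m_d$, each of at most $d$ of the corresponding $w_k$, whose exponents in (3) are distinct elements of $G$.

Since $P$ has degree $d$ in $Y$, these products are linearly dependent over $\mathbb R(x)$. Cramer's rule gives a nontrivial relation $\sum R_l(x)m_l=0$, with polynomials $R_l$ of degree $\operatorname{poly}(D)$. Discard those $x'$ for which all $R_l(x',\cdot)$ vanish identically. Fix any other $x'$, and expand the $R_l$ in powers of $u$.

We obtain a vanishing sum of $\operatorname{poly}(D)$ nonzero terms. Up to an error $\operatorname{poly}(D)$, the logarithm of the modulus of each term is a constant plus $e\log u$. The exponents $e$ are distinct multiples of $1/|G|$. At every $t$ the two largest terms agree within a factor $\operatorname{poly}(D)$. So, along the fiber of the band, $\log u$ lies in $\operatorname{poly}(D)$ intervals of length $\operatorname{poly}(D)$. Its range is itself an interval, and hence has length $\operatorname{poly}(D)$. Thus (3) remains true with all $p_k=0$, after changing the $a_k$ and the bound. The claim follows.

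*Step 2: reduction to polynomials.* Choose a moderate section $t_0(x')$ of the band. Put
$$y_0=w(x',t_0),\qquad \sigma=\Big(\frac{t-\theta}{t_0-\theta}\Big)^{1/N},\qquad\text{so that}\quad t=\theta+(t_0-\theta)\sigma^N.$$
By (3), the logarithm of $w_k/(W_k(x',t_0,y_0)\sigma^{Np_k})$ has modulus $\operatorname{poly}(D)$. Cut its range into intervals of length $\varepsilon/2$ and subdivide accordingly. On each piece there are then constants $\gamma_k>0$ such that
$$\hat w_k=\gamma_kW_k(x',t_0,y_0)\sigma^{Np_k}\quad\text{satisfies}\quad|w_k/\hat w_k-1|\le\varepsilon.$$
Put $\xi_j=(W_k(x,y_j)/\hat w_k-1)_{0\le k\le d}$. Then $\|\xi_1\|\le\varepsilon$, and Lemma 4 gives $\|\xi_j\|\ge1/(16d^2)$ for $j\ge2$. Subdivide by comparing the coordinates of $\xi_j/\|\xi_j\|$ with a grid of mesh $\varepsilon/2$. Lemma 5 now applies on each piece.

For either of its forms, say $\ell$, the polynomial $\prod_j(Z-\ell(\xi_j))$ is proportional to the resultant in $Y$ of
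$$P(x,Y)\qquad\text{and}\qquad Z-\ell\big((W_k(x,Y)/\hat w_k-1)_k\big).$$
After clearing denominators it is proportional to $\sum Q_kZ^k$, where each $Q_k$ is a real polynomial of degree $\operatorname{poly}(D)$ in $x',\theta,t_0,y_0,\sigma$.

Suppose that $\sigma$ and $y_0$ are normal, and that all $Q_k$, for both forms, are zero or normal. The bounded quotients $Q_k/Q_1$ then lie in $\mathcal A_r$. By Lemma 3, so do $\ell(\xi_1)$ and $\ell'(\xi_1)$. Taking their difference gives $w/\hat w_0-1\in\mathcal A_r$. Hence $w/\hat w_0$ is a unit, and $w$ is normal.

*Step 3: reduction to linear factors.* After subdividing, factor each $Q_k$ as a polynomial in $\sigma$:
$$|Q_k|=\kappa(x')\prod\big((\sigma-\zeta)^2+\chi^2\big)^{1/2}.$$
Here $\zeta(x')$ and $\chi(x')$ run over the real and imaginary parts of its roots. Put $\theta$ and all functions $\theta'=\theta+(t_0-\theta)\zeta^N$ into $\Theta_i$. Put $t_0-\theta$, $y_0$ and all $\kappa,\zeta,\chi$ into $\mathcal V_i$. Subdivide to fix the signs of $Q_k$, $\zeta$, $\sigma-|\zeta|$ and $|\sigma-\zeta|-|\chi|$.

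Under the hypothesis of (∗), $\sigma$ is normal by (N1). If $\zeta\le0$, then $\sigma-\zeta$ is normal by (N2). If $\zeta>0$, put $b=\min(\sigma,\zeta)/\max(\sigma,\zeta)\in\mathcal A_r$. Then
$$\sigma-\zeta=\frac{t-\theta'}{(t_0-\theta)\max(\sigma,\zeta)^{N-1}(1+b+\dots+b^{N-1})}$$
is again normal. By (N2) and (N1), each $Q_k$ is zero or normal. With Step 2, this proves (∗).

*Step 4: choice of direction.* By Lemma A1(b), cover the graphs of all members of $\Theta_1,\dots,\Theta_n$ by $\operatorname{poly}(D)$ Lipschitz graphs. Subdivide according to which of them has the least gap. On a given piece let this gap be $r_n=|t-\theta_1(x')|>0$, where $t=x_i$. By (2), $r_n\lesssim|t-\theta|$ for all $\theta\in\Theta_i$. Thus both terms on the right of
$$t-\theta=(t-\theta_1)+(\theta_1-\theta)$$
are $\lesssim|t-\theta|$.

Apply the induction hypothesis, in the variables $x'$, to $\mathcal V_i\cup\{\theta_1-\theta:\theta\in\Theta_i\}$. It supplies the other $n-1$ gaps. By Lemma 2(b), normal functions remain normal when $r_n$ is adjoined. Subdivide to fix the order of the gaps, the sign of $t-\theta_1$, and the larger term in each displayed sum. By (N2), each $t-\theta$ is normal. Now (∗) completes the proof. ∎

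## 4. The Main Representation Theorems

**Theorem 1.** *For every $n$ there is a number $c(n)$ with the following property. Let $f:\mathbb R^n\to\mathbb R$ be Lipschitz. Suppose $P(x,f(x))\equiv0$ for a nonzero real polynomial $P$ of degree at most $D$, where $D\ge2$. Then $f$ has a pair of size at most $D^{c(n)}$, and $f=V_I-V_{II}$ for two programs of size at most $D^{c(n)}$.*

*Proof.* Take a cylindrical decomposition adapted to $P$. Over each open cell of $\mathbb R^n$, the continuous function $f$ is one of the root functions. Its graph is the closure of these sections, so $f$ is moderate.

We use induction on $n$, the case $n=0$ being trivial. By the induction hypothesis Lemma 6 is available. Moreover, if $\bar x$ is the projection of $x$ onto a Lipschitz graph along its coordinate direction, then $f(\bar x)$ is cheap, being a moderate Lipschitz function of $n-1$ variables.

We shall write $f(x)$ as such a value plus a gap times a difference quotient. Lemma 6 handles the quotient only at a new and possibly smaller gap, which has a quotient of its own. To stop this regress, we first express *all* sufficiently short difference quotients through one family of bounded functions.

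*Step 1: a first gap.* Put $w=f$ in setting (S). In each coordinate direction, apply Lemma A2 to the real and imaginary parts of all $W_k(x,y_j(x))$, $k\ge1$, and of all $y_j-y_1$. Cover the finite walls of the resulting bands by Lipschitz graphs. Subdivide so that on each piece their least gap $\rho>0$ belongs to one graph. Let $\bar x$ be the projection onto that graph. Then
$$b_0=\big(f(x)-f(\bar x)\big)/\rho$$
is bounded and moderate.

By (2), $\rho$ is $\lesssim$ the distance to the walls in every coordinate direction. Integrating the derivative bound of Lemma A2, we obtain, for each listed function $w$, each $i$, and all sufficiently small $|\eta|$,
$$|w(x+\eta\rho e_i)-w(x)|\lesssim|\eta|\,|w(x)|.\tag{4}$$

*Step 2: short difference quotients.* Fix $i$ and write $x_\eta=x+\eta\rho e_i$. Define $\xi_j(x,\eta)\in\mathbb C^{d+1}$ by
$$\xi_{j,0}=\frac{y_j(x_\eta)-f(x)}\rho,\qquad \xi_{j,k}=\frac{W_k(x_\eta,y_j(x_\eta))}{W_k(x,f(x))}-1\quad(1\le k\le d).$$
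Then $\xi_1(x,0)=0$, and Lemma 4 gives $\|\xi_j(x,0)\|\ge1/(8d^2)$ for $j\ge2$. By (4) and the Lipschitz property of $y_1=f$,
$$\|\xi_j(x,\eta)-\xi_j(x,0)\|\lesssim|\eta|\,\big(1+\|\xi_j(x,0)\|\big).$$
Subdivide so that the directions of the $\xi_j(x,0)$, $j\ge2$, have oscillation at most $\varepsilon/2$ on each piece $X$. For a sufficiently small constant $\eta_0>0$, Lemma 5 applies on $\Omega=X\times[-\eta_0,\eta_0]$, and there $\|\xi_j(x,\eta)\|\asymp\|\xi_j(x,0)\|$ for $j\ge2$. We take one $\eta_0$ for all pieces and directions.

For either form of Lemma 5, with values $z_j$, consider the resultant
$$\sum_kQ_k(\eta)Z^k=W_d(x_\eta)^d\prod_j(Z-z_j).$$
Each $Q_k$ is a polynomial in $\eta$ whose coefficients are rational in $x,f(x),\rho$, all degrees being $\operatorname{poly}(D)$. Lemmas 3 and 5, with (4) for $W_d$, give
$$Q_k(\eta)\lesssim Q_1(\eta)\asymp Q_1(0)\qquad\text{on }\Omega.$$
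Polynomials of given degree that are uniformly bounded on a fixed interval have bounded coefficients. So the coefficients of the polynomials
$$\tilde Q_k(\eta)=Q_k(\eta)/Q_1(0)$$
are bounded moderate functions of $x$. Also $\tilde Q_0(0)=0$, since $z_1=0$ at $\eta=0$.

Now suppose these coefficients lie in some $\mathcal A_r$, and substitute a function $\eta\in\mathcal A_r$ with $0<|\eta|\le\eta_0$. Then $\tilde Q_1(\eta)$ is a unit, and $z_1\in\mathcal A_r$ by Lemma 3. Furthermore,
$$\frac{z_1}\eta=-\frac{\tilde Q_0(\eta)/\eta}{\tilde Q_1(\eta)+\tilde Q_2(\eta)z_1+\dots+\tilde Q_d(\eta)z_1^{d-1}}\in\mathcal A_r,$$
because the numerator is a polynomial in $\eta$ and the denominator is a unit by the bounds of Lemma 3. Subtracting the results for the two forms gives
$$\frac{f(x+\eta\rho e_i)-f(x)}{\eta\rho}=\frac{\xi_{1,0}}{\eta}\in\mathcal A_r.\tag{5}$$

*Step 3: a second gap.* Apply Lemma 6 to the family consisting of $b_0$ and all coefficients of all $\tilde Q_k$, for all pieces, directions and forms. Take a common refinement. On each piece all these functions lie in $\mathcal A_r$ for one gap $r=|x_i-\theta_1(x')|>0$. Subdivide by the signs of $x_i-\theta_1$ and $r-\eta_0\rho$.

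If $r>\eta_0\rho$, then $b_0\in\mathcal A_r\subseteq\mathcal A_\rho$. So $f(x)=f(\bar x)+\rho b_0$ is cheap.

If $r\le\eta_0\rho$, take $\eta=(\theta_1-x_i)/\rho\in\mathcal A_\rho\subseteq\mathcal A_r$. Then $x_\eta$ is the projection of $x$ onto the graph of $\theta_1$, so $f(x_\eta)$ is cheap. Since $\eta\rho=\pm r$, (5) shows that $f(x_\eta)-f(x)$ is cheap.

Thus $f$ is cheap on every piece of a subdivision.

*Step 4: gluing.* By Lemma A1(a), refine the pieces into bands $S=\{x'\in S',\ \alpha<t<\beta\}$ with Lipschitz walls, in suitable orthonormal coordinates. Let $F_S$ have a pair of size $\operatorname{poly}(D)$ and equal $f$ on $S$, hence on $\bar S$. Put
$$\delta_S(x)=\operatorname{dist}(x',S')+(\alpha(x')-t)_++(t-\beta(x'))_+,$$
omitting terms for infinite walls. By induction $\delta_S$ has a pair of size $\operatorname{poly}(D)$. It vanishes on $\bar S$.

Moreover $\operatorname{dist}(x,S)\lesssim\delta_S(x)$. To see this, move $x'$ to a nearest point $z'$ of $\overline{S'}$, and then move $t$ into $[\alpha(z'),\beta(z')]$. Since $f-F_S$ is Lipschitz and vanishes on $\bar S$, a large constant $C$ gives $f\le F_S+C\delta_S$ everywhere, with equality on $\bar S$. The closures cover $\mathbb R^n$, so
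$$f=\min_S\,(F_S+C\delta_S).$$
There are $\operatorname{poly}(D)$ terms, and Lemma 1(b) completes the proof. ∎

Conversely, every function with a pair is Lipschitz and semialgebraic. The class of functions in Theorem 1 therefore cannot be enlarged.

Say that semialgebraic data have *complexity* $D\ge2$ if they are described by the signs of at most $D$ polynomials of degree at most $D$.

**Theorem 2.** (a) *Let*
$$V(x)=\operatorname*{ext}_{z_1\in Z_1}\cdots\operatorname*{ext}_{z_k\in Z_k}K(x,z_1,\dots,z_k),$$
*where each* ext *is a supremum or an infimum and $x$ ranges over a closed box, possibly unbounded. Suppose that $K$ and the nonempty sets $Z_j$ have complexity $D$, with $N$ scalar variables in all. Suppose also that $K$ is Lipschitz in $x$ uniformly in $z$, and that $V$ is finite. Then $V=V_I-V_{II}$ on the box, for two programs of size at most $D^{c}$, where $c$ depends only on $N$.*

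(b) *In particular, let $K_0$ be continuous and concave-convex on nonempty compact convex sets $\mathcal P,\mathcal Q$, all of complexity $D$. Then (a) applies, for all $x=(A,a,b)$, to*
$$V(x)=\max_{p\in\mathcal P}\min_{q\in\mathcal Q}\{K_0(p,q)+p^TAq+a^Tp+b^Tq\}.$$
*Let $\mathcal P^*\times\mathcal Q^*$ be the set of saddle points at $x$. Let $S_I^a,S_I^b,S_{II}^a,S_{II}^b$ be the projections of the two programs' optimal sets onto the coordinates that multiply $a$ and $b$. Then*
$$S_I^a=\mathcal P^*+S_{II}^a,\qquad S_{II}^b=(-\mathcal Q^*)+S_I^b.\tag{6}$$

*Proof.* (a) Suprema and infima preserve a common Lipschitz constant. Extend $V$ to the whole space by composing with the projection onto the box. Quantifier elimination in a bounded number of variables shows that the extension is moderate. Apply Theorem 1.

(b) As a function of $a$, the value is $\max_{p\in\mathcal P}\{a^Tp+\phi(p)\}$, with $\phi$ continuous and concave. Hence it is convex with subdifferential $\mathcal P^*$. By the minimax theorem, $-V$ is likewise convex in $b$ with subdifferential $-\mathcal Q^*$. Apply the sum and restriction rules for subdifferentials of finite convex functions [15, Theorems 23.8 and 23.9] to $V_I=V+V_{II}$ in $a$, and to $V_{II}=-V+V_I$ in $b$. ∎

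Compact convex sets cancel in Minkowski sums, so (6) determines all saddle points. Finite convex functions are differentiable almost everywhere. For almost every $x$, therefore, both optimal vectors $\pi$ are unique, and the saddle point is read off from their difference.

**Theorem 3.** *Let $M\subseteq\mathbb R^n$ be nonempty, compact and convex, of complexity $D$. There are compact conic sets $B,C$ of size at most $D^{c}$, with $c$ depending only on $n$, such that $M+B=C$.*

*Proof.* Apply Theorem 2(a) to $V(x)=\max_{z\in M}z^Tx$. Taking subdifferentials at $0$ in $V+V_{II}=V_I$ gives $M+\partial V_{II}(0)=\partial V_I(0)$. Finally $\partial V_I(0)=\{\pi:(V_I(0),\pi)\in\Gamma_I\}$, and similarly for Program II. ∎

**Theorem 4.** *For each $n\ge1$ there is $\kappa_n>0$ such that, for every $D\ge3$, some function satisfying the hypotheses of Theorem 1 has no pair of size less than $\kappa_nD^{n/2}$.*

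*Proof.* Let $m=\lfloor(D-1)/2\rfloor$. The functions $p(x)/(1+x^Tx)^m$ with $\deg p\le2m$ are Lipschitz and satisfy equations of degree at most $D$. They form a space of dimension $\binom{n+2m}n$. A system of size $s$ has at most $3s(s+1)$ real coefficients, and these determine $p$ semialgebraically. Semialgebraic maps do not increase dimension. If all these functions have pairs of size $s$, then $3s(s+1)\ge\binom{n+2m}n$. ∎

## 5. Relation of the Theorems to the Literature

Juditsky and Nemirovski [10] and Schiele, Luxenberg and Boyd [19] reduce a saddle problem to a finite conic program when the payoff is supplied with a conic representation. Theorem 2 needs no such representation, and its part (a) needs no convexity. On the other hand, [5] allows data that are not semialgebraic, and [10] gives small programs in growing dimension when it applies.

Helton and Nie [8] conjectured that all convex semialgebraic sets have semidefinite representations, and [16] disproved this. Fawzi [6] showed that the $3\times3$ semidefinite cone has no second-order cone representation. Thus $B$ in Theorem 3 cannot in general be a point, whatever size is allowed. Scheiderer proved that second-order cone representations exist for closed convex semialgebraic sets in the plane [17], and for compact ones with Nash-smooth boundary of strictly positive curvature [18]. Theorem 3 permits a summand $B$. In return it covers every dimension and all boundary singularities, with a size bound polynomial in the complexity for each fixed dimension.

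The use of two programs whose values are subtracted follows the virtual extended formulations of Hertrich and Loho [9]; see also [20]. That theory concerns polytopes, where a finite formulation always exists.

The device in Lemma 1(b) belongs to the calculus of differences of convex functions, which goes back to Hartman [7]. Kong and Lewis [11] observe that univariate Lipschitz semialgebraic functions are such differences.

Lemma A1 is Kurdyka's decomposition [12], with the pieces counted. Lemma A2 and the shape of Lemma 6 come from the preparation theorems of Parusiński [14] and Lion and Rolin [13]. Binyamini and Novikov [3] obtained polynomial bounds for preparation with analytic units. The additional requirement in Lemma 6 is that each unit, multiplied by a gap, be computed exactly by small cone programs. Lemma 4 may be viewed as a quantitative relative of Thom's encoding of roots by derivatives [2].

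## 6. A Simple Example of a Game

Up to an additive constant, the mixed extension of a $2\times2$ matrix game has the form
$$V(a,b,u)=\max_{|p|\le1}\min_{|q|\le1}\{ap+bq+upq\}.$$
Consider the region $u>0$, $|a|,|b|\le u$. There $p^*=-b/u$ and $q^*=-a/u$ form a saddle point, and $V=-ab/u$. This function is neither convex nor concave, and its Hessian is unbounded as $u\to0$. Take
$$V_I=\max_{\sigma^2\le\tau\le1}\{(a-b)\sigma-u\tau\},\qquad V_{II}=\max_{\sigma^2\le\tau\le1}\{(a+b)\sigma-u\tau\}.$$
The optima occur at $\sigma_I=(a-b)/(2u)$ and $\sigma_{II}=(a+b)/(2u)$, and
$$V_I-V_{II}=\frac{(a-b)^2-(a+b)^2}{4u}=V.$$
The coefficients of $a$ in the two optimal solutions differ by $\sigma_I-\sigma_{II}=p^*$. Those of $b$ differ by $-\sigma_I-\sigma_{II}=q^*$. Here $u$ is a gap, and both strategies belong to $\mathcal A_u$.

## 7. Conclusions

For semialgebraic data with uniformly Lipschitz dependence on the parameters, any pattern of extremizations with finite value can be replaced exactly by two independent second-order cone programs. When the number of variables is fixed, their size is polynomial in the number and degree of the defining polynomials, however ill-conditioned the problem is.

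We have bounded only the numbers of variables and constraints. We make no claim about the magnitude of the coefficients or the time needed to find them. The exponent obtained by repeated cylindrical decomposition is far larger than the lower bound $n/2$, and we do not know whether $c(n)=O(n)$ is possible.

## Appendix

A *band* is an open set $\{(x',t):x'\in S',\ \alpha(x')<t<\beta(x')\}$, with $\alpha<\beta$ on $S'$. Either wall may be identically infinite. A set is *quasi-convex* if any two of its points can be joined in it by a path of length at most a constant times their distance.

**Lemma A1.**

(a) *Every subdivision has a refinement whose pieces are quasi-convex and are bands in suitable orthonormal coordinates. Their finite walls are moderate Lipschitz functions on $\mathbb R^{n-1}$.*

(b) *Every moderate null set is covered by $\operatorname{poly}(D)$ Lipschitz graphs.*

*Proof.* Both statements are clear for $n=1$. Assume (a) in dimension $n-1$, and let $\theta$ be a moderate $C^1$ function with bounded gradient on an open subset of $\mathbb R^{n-1}$. Subdivide its domain into quasi-convex pieces. On each piece $\theta$ is Lipschitz, and $\inf_y\{\theta(y)+L\|x'-y\|\}$ is a moderate Lipschitz extension. We use this observation in both parts.

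(b) In a cylindrical decomposition, every cell that is not open lies in the closure of the union of the $(n-1)$-dimensional cells. This follows by induction on $n$ from the same statement for the base. So it suffices to cover a dense subset of those cells.

Split their smooth parts according to a coordinate $i$ in which the normal is largest. Decompose cylindrically with $x_i$ as last coordinate. Up to sets of smaller dimension, we obtain graphs over open sets with gradients of norm at most $1$. Apply the observation.

(a) Choose $\epsilon_n>0$ so that, for any $2n$ Euclidean unit vectors, some unit vector has inner product of modulus at least $2\epsilon_n$ with each. Take an adapted cylindrical decomposition. Working from the last coordinate down, refine the bases so that every section over an open cell is $C^1$ and its unit normal varies by at most $\epsilon_n$ in Euclidean norm. This takes $n$ rounds.

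The boundary of an open cell $S$ lies in the closures of at most $2n$ hypersurfaces, namely the cylinders over its walls at each level. Each has nearly constant normal, so some direction is uniformly transversal to all of them. Make this direction the last axis and decompose again.

Over the open cells of the new base, $S$ is a union of maximal bands whose finite walls lie in $\partial S$. After a null set is removed from the base, these walls are $C^1$ and lie in the hypersurfaces. They therefore have bounded gradients. Subdivide the base into quasi-convex pieces and extend the walls as above.

Finally, a band with Lipschitz walls over a quasi-convex base is quasi-convex. Lift a path from the base keeping $(t-\alpha)/(\beta-\alpha)$ constant, and then move vertically. With infinite walls, keep $t-\alpha$, $\beta-t$ or $t$ constant instead. ∎

**Lemma A2.** *Let $\mathcal W$ be a moderate family of functions and $t$ a coordinate. Any subdivision has a refinement into bands in direction $t$ with the following property. Each band has a moderate function $\theta(x')\notin(\alpha(x'),\beta(x'))$ such that every $w\in\mathcal W$ either vanishes on the band, or has constant sign there and satisfies*
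$$\big|\log|w|-\log a(x')-p\log|t-\theta|\big|\le\operatorname{poly}(D),\qquad |\partial_tw|\lesssim\frac{|w|}{\min(t-\alpha,\beta-t)}.$$
*Here $a>0$ and the rational number $p$ depend on $w$, and $p$ has numerator and denominator of magnitude $\operatorname{poly}(D)$.*

*Proof.* Take a nontrivial polynomial relation $\sum a_l(x)w^l=0$ of degree $\operatorname{poly}(D)$, and discard the zeros of the nonzero $a_l$. Where $w\ne0$, the two largest terms agree within a factor $\operatorname{poly}(D)$. Subdivide to fix their indices $l\ne m$. Then $|w|^{m-l}$ is within that factor of $|a_l/a_m|$.

Factor all the $a_l$, for all $w$, as polynomials in $t$, with complex roots $\lambda(x')$. Let $\theta$ be nearest to $t$ among $0$ and the real parts of these roots. Since $|t-\theta|\le|t-\lambda|$, the number $|t-\lambda|$ is within a factor $2$ of $\max(|t-\theta|,|\theta-\lambda|)$. Subdivide to fix $\theta$, the sign of $t-\theta$, and the larger term in each maximum. Multiplying these estimates gives the first inequality.

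Refine into bands on which each nonzero $w$ is analytic, and on which $w$ and the first two $t$-derivatives of $\log|w|$ have constant signs. Put $\delta=\min(t-\alpha,\beta-t)\le|t-\theta|$. By the first inequality, $\log|w|$ has bounded oscillation on $[t-\delta/2,t+\delta/2]$. The modulus of its derivative is monotone, so on one half of this interval it is at least its value at $t$. Hence $\delta\,|\partial_t\log|w||$ is bounded. ∎
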